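# Diversified Strategies with Rebalancing Costs: Nearly Tight Bounds in Low-Dimensional Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a player who must keep its mixed strategy *diversified* and who pays to shift weight between actions, in proportion to the distance between them. The benchmark is the best sequence of $\epsilon$-diversified strategies in hindsight. Suppose losses lie in $[0,1]$ and the actions form a metric of bounded doubling dimension with distances in $[1,\Delta]$. We show that for fixed $\epsilon,\gamma\in(0,1)$, some online algorithm stays $(1-\gamma)\epsilon$-diversified and is $O(\log\Delta\,(\log\log\Delta)^2)$-competitive. The algorithm comes from a minimax argument and is not claimed to be efficient. The bound is tight up to powers of $\log\log\Delta$. For every fixed $\epsilon<1$ and infinitely many $n$, even an unconstrained randomized player has ratio $\Omega(\log n/(\log\log n)^5)$ on the $n$-point path. The same construction gives a lower bound of $\Omega(\log h/(\log\log h)^5)$ for the randomized $(h,k)$-server problem on the line, for every number $k\ge h$ of online servers. The published bound for that problem is $\Omega(\log\log h)$.

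**KEYWORDS:** diversified strategies; switching costs; competitive analysis; metrical task systems; resource augmentation

## 1 INTRODUCTION

Spreading one's resources guards against catastrophe, but resources that have been spread out are costly to move. Consider a company that stores its stock at $n$ depots along a highway or across a region. For fear of theft or sabotage, it keeps at most a $\frac{1}{\epsilon n}$ fraction of the stock at any depot. Storage prices change daily, and the company can react only by paying for transport. How well can it do, compared with a rival who obeys the same limit but knows all prices in advance?

Balcan, Blum and Chen [2] call such allocations *$\epsilon$-diversified*. They show that when changing strategy is free, regret against a fixed diversified strategy depends on $\log(1/\epsilon)$ and not on $n$. In the applications they have in mind (finance, routing and resource allocation), changes are rarely free, and the best allocation drifts over time. Adding these two features gives a metrical task system with a diversified benchmark. For unrestricted benchmarks, the general competitive ratio is $O(\log^2 n)$ [8, 10]. Does diversification remove the dependence on $n$ here as well? If not, how much of it remains?

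We answer these questions, up to doubly logarithmic factors, for low-dimensional action spaces. If the doubling dimension is bounded, distances lie in $[1,\Delta]$, losses lie in $[0,1]$ and $\epsilon$ is fixed, then the ratio is $O(\log\Delta\,(\log\log\Delta)^2)$ (Theorem 4.2). The player may exceed the exposure limit by a fixed factor arbitrarily close to 1. Only the benchmark's *movement* is multiplied by the ratio, and its losses are matched almost exactly. For grids of fixed dimension, and more generally whenever $\Delta$ is polynomial in $n$, this saves nearly a full logarithm.

We then show that the remaining logarithm is necessary, already on a path and for every fixed $\epsilon<1$ (Theorem 5.4). The reason is a fact about simple random walk. With hindsight, a vanishing density of guards can be waiting at nearly every site the walk steps on, although together they move only $(\log n)^{-1+o(1)}$ per step. This fact also implies that no number of online servers on the line can beat ratio $(\log h)^{1-o(1)}$ against $h$ offline servers (Theorem 5.5).

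Both directions use one tool. If no online player can profit from the differences between losses at nearby actions, then these differences can be stored in bounded *buffers*, one per distance scale. A tree embedding would add up the worst-case contents of the buffers. We show that at the moments when loss arrives, the contents add up like independent random variables.

### 1.1 Related Work

Metrical task systems are due to Borodin, Linial and Saks [6], and Blum and Burch [4] connected them to learning from experts. The $O(\log^2 n)$ bound [8, 10] combines an algorithm for trees with the embedding of [11]. Against unrestricted benchmarks it is tight on some metrics [7]. Guarantees that treat the benchmark's losses and movement separately appear in [5, 10]. Our use of fake losses to enforce diversification is taken from [2].

In the $(h,k)$-server problem, $k$ online servers compete with $h\le k$ offline servers. On uniform metrics, $k=2h$ gives a constant ratio [16]. Bienkowski, Byrka, Coester and Jeż [3] proved a lower bound of $\Omega(\log\log h)$ for arbitrarily large $k$, and $O(\log^2h)$ is achievable without any extra servers [14]. Charging a player for bringing in servers, as we do in Section 5.3, is the viewpoint of the infinite server problem [9].

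Several of our ingredients are familiar. Lipschitz partitions of unity are standard in extension theory [13]. Cancellation between flows at different scales goes back to [1]. The certificate in Section 4 resembles a clock with small local skew, as in gradient clock synchronization [12].

## 2 REBALANCING COSTS AND FAIR LOSSES

The actions form an $n$-point metric space $(X,d)$ whose nonzero distances lie in $[1,\Delta]$. It has *doubling dimension* at most $D$ if every ball can be covered by $2^D$ balls of half the radius.

**Definition 2.1** ([2]). A distribution $P$ on $X$ is *$\epsilon$-diversified* if $P(x)\le\frac1{\epsilon n}$ for all $x$.

At step $t$ the player commits to a distribution $P_t$ and then sees a loss vector $c_t\in[0,1]^X$. Its cost is $\mathrm{Loss}(P)+\mathrm{Move}(P)$, where
$$\mathrm{Loss}(P)=\sum_t c_t\cdot P_t,\qquad \mathrm{Move}(P)=\sum_t W(P_t,P_{t+1}).$$
Here $W(P,Q)$ is the least cost of transporting $(P-Q)^+$ to $(P-Q)^-$. It is defined for any two signed measures of equal total mass. An algorithm is *$r$-competitive* if its expected cost on every loss sequence is at most $r$ times the cost of every sequence $Q$ of $\epsilon$-diversified distributions, plus a constant independent of the losses.

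We will consider random loss sequences of length $T$ on a finite probability space. A process $F=(F_1,\dots,F_{T+1})$ is *predictable* if $F_t$ is determined by the history before step $t$. Write $\partial F_t=F_{t+1}-F_t$ and
$$\langle F\rangle=\mathbf E\sum_{t=1}^TF_t,\qquad I_x(F)=\langle F\,c(x)\rangle,\qquad v(F)=\mathbf E|F_1|+\langle|\partial F|\rangle+\mathbf E|F_{T+1}|.$$
Summation by parts and the product rule give, for any processes $F$ and $Z$,
$$|\langle F\,\partial Z\rangle|\le\|Z\|_\infty v(F),\qquad v(FZ)\le\|Z\|_\infty v(F)+\langle|F|\,|\partial Z|\rangle.\tag{1}$$

**Definition 2.2.** A random loss sequence is *fair* if for all $x,y$ and all predictable $F$,
$$|I_x(F)-I_y(F)|\le d(x,y)\,v(F).$$
Its *size* is $\tau=\max_xI_x(1)$.

Thus shifting weight between two actions never saves more than it costs. The next lemma explains why fair sequences are the only ones we need to understand.

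**Lemma 2.3.** *For every random loss sequence $c$ there are a fair sequence $\hat c$ with $0\le\hat c\le c$ and a deterministic online algorithm whose expected cost on $c$ is at most the size of $\hat c$.*

*Proof.* Let $\mathbf E_t$ denote expectation given the history before step $t$. Put $V_{T+1}=0$ and
$$V_t(x)=\min_y\big\{d(x,y)+\mathbf E_t[c_t(y)+V_{t+1}(y)]\big\}.$$
The algorithm that starts at $x$ and always moves to a minimizer has expected cost at most $V_1(x)$. Every $V_t$ is 1-Lipschitz, so
$$\mathbf E_tV_{t+1}(x)\le V_t(x)\le\mathbf E_t[c_t(x)+V_{t+1}(x)].$$
We can therefore multiply $c_t(x)$ by a predictable factor in $[0,1]$ to obtain $\hat c_t(x)$ with $\mathbf E_t\hat c_t(x)=-\mathbf E_t\partial V_t(x)$. Fairness follows from (1) with $Z=V(x)-V(y)$. The expected total of $\hat c(x)$ is $V_1(x)$. □

## 3 BUFFERING FAIR LOSSES

Throughout this section $c$ is fair, $w_\ell=2^\ell$ for *levels* $\ell\ge0$, and $\lesssim$ hides absolute constants. Given an integer $L\ge2$, an accuracy $\eta\in(0,1]$ and a constant $\alpha\ge2$, set
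$$K=\lceil C_\alpha\ln(2L/\eta)\rceil,\qquad B=C_0(L+K)/\eta,\qquad R=4K^2B,\qquad N=R/\eta.$$
The absolute constant $C_0\ge1$ is fixed in Lemma 3.2. The constant $C_\alpha$ is then taken large enough that
$$K\ge5,\qquad B\le e^K,\qquad p:=32Ke^{-K/2}\le\eta L^{-\alpha}.$$
We assume $\tau\ge\tau_0:=4B^2e^Kw_{\max}$, where $w_{\max}$ is the largest scale in use.

A *chain* consists of points $z_a,\dots,z_b$ with $b-a\le L$ and $d(z_\ell,z_{\ell+1})\le w_\ell$, signs $s_\ell\in\{-1,0,1\}$, and a *base rate* $\rho_b\in\{0,1\}$. Algorithm 1 maintains a predictable *buffer* $Y_\ell$, *anchored* at $z_\ell$, for each $a\le\ell<b$. This buffer depends only on the part of the chain at levels $\ell$ and above.

> **Algorithm 1** Buffers along a chain
>
> Initialization: set every $Y_\ell$ to $0$.
>
> **for** $t=1,\dots,T$ **do**, for all $a\le\ell<b$ simultaneously:
>
> 1. Let $\rho_\ell=\rho_b-\frac1N\sum_{k=\ell}^{b-1}Y_k$. Let $\bar\rho_\ell$ be the point of $[\rho_b-\eta,\rho_b+\eta]$ nearest to $\rho_\ell$, and let $\bar\rho_b=\rho_b$.
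> 2. Receive $c_t$. Let $g_\ell=c_t(z_\ell)-c_t(z_{\ell+1})$ and $u_\ell=(\bar\rho_{\ell+1}+s_\ell)\,g_\ell-Y_\ell\,c_t(z_\ell)/N$.
> 3. Replace $Y_\ell$ by the point of $[-B,B]$ nearest to $Y_\ell+u_\ell/w_\ell$. The *overflow* is $o_\ell=u_\ell-w_\ell\,\partial Y_\ell$.

We will often use the bounds
$$w_\ell|\partial Y_\ell|\le|u_\ell|\le4\big(c(z_\ell)+c(z_{\ell+1})\big)\le8,\qquad\langle|\partial Y_\ell|\rangle\le8\tau/w_\ell.\tag{2}$$

### 3.1 A Single Buffer

We first show that a buffer has small mean and moderate variance at the times when loss arrives nearby. This remains true after reweighting by any slowly changing predictable process.

**Lemma 3.1.** *Let $F\ge0$ be predictable, let $d(x,z_\ell)\le2w_\ell$, and put $J=I_x(F)+B^2w_\ell\,v(F)$. Then*
$$\langle F|o_\ell|\rangle\lesssim J/B,\qquad I_x(FY_\ell^2)\lesssim NJ,\qquad|I_x(FY_\ell)|\lesssim NJ/B.$$

*Proof.* Drop the subscript $\ell$ and write $\beta=\bar\rho_{\ell+1}+s_\ell$, so that $|\beta|\le3$. For $k\ge\ell$, the points $z_k$ and $z_{k+1}$ are within $4w_k$ of $x$. Fairness and (2) then give $\langle F|u_k|\rangle\lesssim I_x(F)+w_kv(F)$. Hence
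$$w\langle F|\partial Y|\rangle\le\langle F|u|\rangle\lesssim J,\qquad w\langle F|\partial\beta|\rangle\le\frac wN\sum_{k>\ell}\frac{\langle F|u_k|\rangle}{w_k}\lesssim\frac JN .$$
Since $L\le B\le N$, the product rule in (1) yields
$$w\,v(F\beta)\lesssim J/B,\quad w\,v(F\beta Y)\lesssim J,\quad w\,v(FY)\lesssim J,\quad w\,v(FY^2)\lesssim BJ.\tag{3}$$

When there is an overflow, the new value of $Y$ is $\pm B$ and has the sign of $o$. So at every step
$$w\,\partial(Y^2)+2B|o|\le2Yu+u^2/w\le2\beta Yg-2Y^2c(z)/N+8|u|.$$
Multiply by $F$ and apply $\langle\cdot\rangle$. By (1), $w|\langle F\,\partial(Y^2)\rangle|\le J$. By fairness and (3), $|\langle F\beta Yg\rangle|\lesssim J$. Therefore
$$B\langle F|o|\rangle+I_z(FY^2)/N\lesssim J.$$

Next, the update rule gives
$$I_z(FY)/N=\langle F\beta g\rangle-\langle Fo\rangle-w\langle F\,\partial Y\rangle.$$
The three terms on the right are $O(J/B)$, by fairness with (3), by the overflow bound, and by (1), respectively. Finally, fairness and (3) show that replacing $z$ by $x$ changes $I_z(FY^2)$ by $O(BJ)$ and $I_z(FY)$ by $O(J)$. □

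### 3.2 Adding Up the Scales

A sum of $L$ buffers can be as large as $LB$. The next lemma shows that it rarely exceeds $R=4K^2B$.

**Lemma 3.2.** *Fix $x$ and a range of at most $L$ consecutive levels. For each level $\ell$ in the range, let $S_\ell$ be a linear combination of level-$\ell$ buffers, from any chains, that are anchored within $2w_\ell$ of $x$. Suppose its coefficients are deterministic and their absolute values sum to at most 1. Then*
$$I_x\Big(\mathbf 1\Big\{\Big|\sum_\ell S_\ell\Big|>R\Big\}\Big)\le p\,\tau.$$

*Proof.* Let $\phi(s)=1/(1+e^{K-s})$. Then $\phi(0)\le e^{-K}$, $\phi(K)=\frac12$, and $|\phi''|\le\phi'\le\phi\le1$. By Taylor's theorem,
$$\phi(s+y)\le\phi(s)+\phi'(s)(y+2y^2)\qquad\text{for }|y|\le1.\tag{4}$$

Split the levels into residue classes modulo $4K$, and add up one class from the top down. On reaching level $\ell$, let $\sigma$ be the sum so far and put $F=\phi'(\sigma/B)$. By (2), $v(F)\le2+16\tau/(16^KBw_\ell)$. Our choice of parameters then gives
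$$B^2w_\ell\,v(F)\le e^{-K}\tau.\tag{5}$$

Apply (4) with $y=S_\ell/B$, bound $S_\ell^2$ by convexity, and use Lemma 3.1 on each buffer. This shows that adding $S_\ell$ multiplies the quantity
$$I_x(\phi(\sigma/B))+e^{-K}\tau$$
by at most $1+CN/B^2$, for an absolute constant $C$.

A class has at most $(L+K)/K$ levels, and $N/B^2=4K^2/(C_0(L+K))$. So if $C_0\ge8C$, the quantity grows from at most $2e^{-K}\tau$ to at most $2e^{-K/2}\tau$. The final sum of the class therefore satisfies $I_x(\mathbf 1\{\sigma>KB\})\le4e^{-K/2}\tau$. A union bound over the $4K$ classes and both signs completes the proof. □

The first consequence is that the buffers keep almost exact accounts.

**Lemma 3.3.** *For every chain,*
$$\partial\sum_\ell w_\ell Y_\ell=\rho_b\big(c(z_a)-c(z_b)\big)+\sum_\ell s_\ell g_\ell+\mathrm{err},\qquad\text{where }\ \langle|\mathrm{err}|\rangle\lesssim\eta\tau.$$

*Proof.* We have $\rho_{\ell+1}g_\ell-Y_\ell c(z_\ell)/N=\rho_\ell c(z_\ell)-\rho_{\ell+1}c(z_{\ell+1})$. Summing over $\ell$ gives the identity with
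$$\mathrm{err}=(\rho_a-\rho_b)\,c(z_a)+\sum_\ell\big[(\bar\rho_{\ell+1}-\rho_{\ell+1})g_\ell-o_\ell\big].$$
By Lemma 3.1 with $F=1$, the overflows contribute $O(L\tau/B)=O(\eta\tau)$. We always have $|\rho_\ell-\rho_b|\le L$, and we have $|\rho_\ell-\rho_b|\le\eta$ unless $|\sum_{k\ge\ell}Y_k|>R$. By Lemma 3.2, applied at the points of the chain, the other terms contribute at most $\eta\tau+3L^2p\tau\le4\eta\tau$. □

## 4 LOW-DIMENSIONAL ACTION SPACES

In this section $X$ has doubling dimension at most $D$, and implied constants may depend on $D$.

### 4.1 A Lipschitz Clock

To bound the benchmark's cost from below, we give every action a clock that advances roughly as the action accumulates loss. If nearby clocks always show nearly the same time, then moving saves little, even with hindsight.

**Lemma 4.1.** *Let $\eta\in(0,1]$ and $\Lambda=\log(4\Delta/\eta)/\eta$. There are $r_0=O(\Lambda\log^2\Lambda)$ and $\tau_0$ such that the following holds. For every fair sequence of size $\tau\ge\tau_0$, there are $r_0$-Lipschitz random functions $\tilde U_t:X\to\mathbb R$ with $\tilde U_1=0$ and*
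$$\langle|\partial\tilde U(x)-c(x)|\rangle\lesssim\eta\tau\qquad\text{for every }x.$$

*Proof.* **Averaging over chains.** Let $L=\lceil\log_2(6\Delta)\rceil$. For $0\le\ell\le L$, choose a maximal set $X_\ell\subseteq X$ with pairwise distances greater than $w_\ell/6$. Then $X_0=X$, and $X_L$ is a single point $z_*$.

Given $x$, choose $z_\ell\in X_\ell$ with probability proportional to $(w_\ell/3-d(x,z_\ell))^+$, independently for each $\ell$. With all signs $0$ and base rate $1$, this is a chain from $z_0=x$ to $z_L=z_*$.

At level $\ell$, only $O(1)$ weights are nonzero and their sum is at least $w_\ell/6$. So the laws of $z_\ell$ for two points $x$ and $y$ differ by $O(d(x,y)/w_\ell)$ in $\ell_1$ norm. Summing a geometric series, the laws of $(z_\ell,\dots,z_L)$ differ by at most $\kappa\,d(x,y)/w_\ell$, where $\kappa=O(1)$.

Let $A^\ell(x)$ be the average of $w_\ell Y_\ell$ over the random chain from $x$, and put
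$$U_t(x)=\sum_{s<t}c_s(z_*)+\sum_{\ell<L}A^\ell_t(x).$$
By Lemma 3.3, $\partial U(x)=c(x)+\mathrm{err}(x)$ with $\langle|\mathrm{err}(x)|\rangle\lesssim\eta\tau$. Each $A^\ell$ is bounded by $Bw_\ell$ and is $\kappa B$-Lipschitz, so $U$ is $\kappa LB$-Lipschitz. By (2), $\partial U$ is $16\kappa$-Lipschitz.

**Steep points receive little loss.** Fix $x\ne y$. The levels with $w_\ell<d(x,y)$ contribute at most $4B\,d(x,y)$ to $U(x)-U(y)$. Every other level contributes $\kappa\,d(x,y)S_\ell$, with $S_\ell$ as in Lemma 3.2. Hence
$$I_x\big(\mathbf 1\{U(x)-U(y)>(4B+\kappa R)\,d(x,y)\}\big)\le p\tau.\tag{6}$$

For each $j<L$, choose a $(2^j/L)$-net of the annulus $\{y:2^j\le d(x,y)<2^{j+1}\}$. Together these nets have at most $L^\alpha$ points, where $\alpha\ge2$ depends only on $D$. This is the $\alpha$ we use in Section 3. Call a step *bad for $x$* if the event in (6) occurs for some net point. Then $I_x(\mathbf 1\{\text{bad}\})\le\eta\tau$.

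If step $t$ is not bad for $x$, compare any $y$ with the nearest net point in its annulus, using the Lipschitz bounds on $U$ and $\partial U$. This gives
$$U_{t+1}(x)\le U_{t+1}(y)+r_0\,d(x,y)\qquad\text{for all }y,\tag{7}$$
where $r_0=2(4B+\kappa R)+\kappa B+16\kappa=O(\Lambda\log^2\Lambda)$.

**Taking an envelope.** Define
$$U^*_t(x)=\max_{s\le t}U_s(x),\qquad\tilde U_t(x)=\min_y\{U^*_t(y)+r_0\,d(x,y)\}.$$
Then $\tilde U$ is $r_0$-Lipschitz, nondecreasing in $t$, and at most $U^*$. Fix $x$ and omit it from the notation. At a step that is not bad, (7) gives $\tilde U_{t+1}\ge U_{t+1}$, and so
$$\partial\tilde U_t\ge(U_{t+1}-U^*_t)^+=\partial U^*_t.$$

The gap $U^*-U$ starts at zero and stays nonnegative, so its total decrease is at most its total increase. That is,
$$\sum_t(\partial U-\partial U^*)^+\le\sum_t(\partial U)^-\le\sum_t|\mathrm{err}|.$$
Consequently
$$\langle(c-\partial\tilde U)^+\rangle\le I_x(\mathbf 1\{\text{bad}\})+2\langle|\mathrm{err}|\rangle\lesssim\eta\tau.$$
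Finally, $\tilde U_{T+1}\le U^*_{T+1}\le\sum_t(c+|\mathrm{err}|)$, so $\langle\partial\tilde U-c\rangle\lesssim\eta\tau$. These two bounds prove the lemma. □

### 4.2 The Competitive Guarantee

**Theorem 4.2.** *Let $X$ have doubling dimension at most $D$ and nonzero distances in $[1,\Delta]$. Let $\epsilon\in[\frac1n,1]$, $\gamma\in(0,1)$ and $\Lambda=\frac1{\epsilon\gamma}\log\frac{4\Delta}{\epsilon\gamma}$. There is a deterministic online algorithm such that*

*(a) every $P_t$ is $(1-\gamma)\epsilon$-diversified, and*

*(b) for all losses in $[0,1]$ and every sequence $Q$ of $\epsilon$-diversified distributions,*
$$\mathrm{Loss}(P)+\mathrm{Move}(P)\le(1+\gamma)\,\mathrm{Loss}(Q)+O_D(\Lambda\log^2\Lambda)\,\mathrm{Move}(Q)+b_0,$$
*where $b_0$ depends only on $X$, $\epsilon$ and $\gamma$.*

*Proof.* Consider first a finitely supported distribution over pairs $(c,Q)$. We may pad with zero losses and a stationary benchmark so that all sequences have the same length. Let $\hat c$ be the fair sequence from Lemma 2.3 and let $\tau$ be its size. Some online algorithm has expected cost at most $\tau$.

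Suppose $\tau\ge\tau_0$, and apply Lemma 4.1 to $\hat c$. Because $Q_t(x)\le\frac1{\epsilon n}$,
$$\mathbf E\,\mathrm{Loss}(Q)\ge\langle\hat c\cdot Q\rangle\ge\langle\partial\tilde U\cdot Q\rangle-O(\eta\tau/\epsilon).$$
For any $x$, summation by parts gives
$$\sum_t\partial\tilde U_t\cdot Q_t\ge\tilde U_{T+1}(x)-r_0\Delta-r_0\,\mathrm{Move}(Q).$$
For the $x$ that attains the size of $\hat c$, we have $\mathbf E\,\tilde U_{T+1}(x)\ge\tau-O(\eta\tau)$. Take $\eta$ to be a small enough constant times $\epsilon\gamma$, and put $b_0=\tau_0+2r_0\Delta$. Then, whether or not $\tau\ge\tau_0$, the algorithm satisfies the following inequality in expectation:
$$\mathrm{Loss}(P)+\mathrm{Move}(P)\le(1+\tfrac\gamma2)\,\mathrm{Loss}(Q)+2r_0\,\mathrm{Move}(Q)+b_0.\tag{8}$$

The deterministic online algorithms form a product of simplices, one for each loss history. This set is compact and convex, and the cost on any fixed sequence is a continuous convex function on it. By the minimax theorem [15], every finite family of constraints (8) can be satisfied simultaneously. By compactness, one algorithm $\mathcal A$ satisfies them all.

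It remains to enforce (a), which we do with fines as in [2]. Before each real step, while $\mathcal A$ puts weight more than $\frac{1+\gamma}{\epsilon n}$ on some action, feed it a fake unit loss on that action. Let the benchmark stay put during fake steps. Each fake step raises the left side of (8) by more than $\frac{1+\gamma}{\epsilon n}$ and the right side by at most $\frac{1+\gamma/2}{\epsilon n}$. The loop must therefore terminate. By the same comparison and the triangle inequality for $W$, (8) still holds after the fake steps are deleted. Since $1+\gamma\le\frac1{1-\gamma}$, the distributions played at real steps satisfy (a). □

## 5 CAN THE LOGARITHM BE REMOVED?

We now let $X=\{0,\dots,n\}$ be a path with $n=2^M$ edges, so there are $n+1$ actions. Let $(x_t)$ be the stationary walk that moves left or right with equal probability, staying put when it would leave the path. It is reversible, and its stationary law is uniform. Let $c_t$ be the indicator of $x_t$. For predictable $F$ and $y<n$, conditioning on the walk up to time $t$ gives
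$$I_y(F)-I_{y+1}(F)=2\big\langle F\,\partial\mathbf 1\{x_t>y\}\big\rangle.\tag{9}$$
By (1) with $Z_t=2\cdot\mathbf 1\{x_t>y\}-1$, the sequence is fair. Its size is $\tau=T/(n+1)$, and we take $T$ large.

### 5.1 Guarding a Random Walk

We use Section 3 with $L$ large, $\alpha=4$, and $\eta$ a small absolute constant fixed in Lemma 5.1. Thus $K=\Theta(\log L)$, $B=\Theta(L)$ and $e^{-K}\le L^{-8}$. Let $H$ be the least multiple of $L$ above $C_1K^2N$, for a large constant $C_1$, and put
$$q=\lceil\log_2L\rceil,\qquad\delta=2^{-q},\qquad M=qH=\Theta(L\log^5L).$$
In particular, $L=\Theta(\log n/(\log\log n)^5)$.

Starting from $z_0=x$, let $z_{\ell+1}=z_\ell$ if $z_\ell$ is a multiple of $2w_\ell$. Otherwise let $z_{\ell+1}=z_\ell\pm w_\ell$ with equal probability. Put $s_\ell=\operatorname{sign}(z_\ell-z_{\ell+1})$. Cut $z_0,\dots,z_M$ into consecutive chains of $L$ levels, each with base rate $0$. As before, let $A^\ell(x)$ be the average of $w_\ell Y_\ell$.

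If $z_{\ell+1}=z_\ell$, then $Y_\ell$ is identically zero. For an odd multiple $z$ of $w_\ell$, let $\bar Y_z$ be the average of $Y_\ell$ given $z_\ell=z$, which does not depend on $x$. Then
$$A^\ell(x)=\sum_z(w_\ell-|x-z|)^+\,\bar Y_z .$$
Call $[z-w_\ell,z+w_\ell)$ a *cell* of level $\ell$. The downward slope $Z_\ell(x)=A^\ell(x)-A^\ell(x+1)$ equals $-\bar Y_z$ on the left half of the cell and $\bar Y_z$ on the right half. The walk tends to be in the half where this slope is positive.

**Lemma 5.1.** *If $\eta$ is small enough, then for every level-$\ell$ cell $\mathcal C$ and every predictable $F\ge0$,*
$$\sum_{x\in\mathcal C}I_x(FZ_\ell(x))\ge\frac15\sum_{x\in\mathcal C}I_x(F)-O(B^2w_\ell^2\,v(F)).$$

*Proof.* Let $z$ be the center of the cell, $w=w_\ell$ and $J=I_z(F)+B^2w\,v(F)$. Averaging the update rule gives
$$w\,\partial\bar Y_z=\tfrac12\big(c(z+w)-c(z-w)\big)+\xi,\qquad\langle F|\xi|\rangle\lesssim\eta J.$$
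The bound on $\xi$ uses $|\bar\rho|\le\eta$, $B/N\le\eta$, and the overflow bound of Lemma 3.1 with $1/B\le\eta$.

Define
$$\Gamma(x)=\sum_{y=z-w}^{z-1}\ \sum_{y'=y}^{y+w-1}\mathbf 1\{x>y'\}\in[0,w^2].$$
By (9) and summation by parts, the left side of the lemma equals
$$-2\langle F\bar Y_z\,\partial\Gamma(x_t)\rangle=2\langle F\,\partial\bar Y_z\,\Gamma(x_{t+1})\rangle+O(Bw^2v(F)).$$
If $x_t=z+w$, then $\Gamma(x_{t+1})=w^2$. If $x_t=z-w$, then $\Gamma(x_{t+1})$ has conditional mean $\frac12$. So the expression is at least
$$wI_{z+w}(F)-\frac{I_{z-w}(F)}{2w}-O(\eta wJ+Bw^2v(F))\ \ge\ \big(\tfrac12-O(\eta)\big)wI_z(F)-O(B^2w^2v(F)).$$
To finish, fairness gives $\sum_{x\in\mathcal C}I_x(F)=2wI_z(F)+O(w^2v(F))$. □

**Lemma 5.2.** *There is $R_1=O(K^2N)$ such that, at all but $O(T/L^3)$ steps in expectation, $x_t<n$ and every interval $\mathcal I$ of levels satisfies*
$$\sum_{\ell\in\mathcal I}Z_{\ell,t}(x_t)\ge|\mathcal I|/8-R_1.$$

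*Proof.* Fix $\mathcal I$ and a residue class modulo $4K$, and add its levels from the top down. On reaching level $\ell$, let $\sigma(x)$ be the sum so far of the terms $\frac18-Z_k(x)$. This sum is constant on each level-$\ell$ cell $\mathcal C$.

Let $\theta$ be a small constant divided by $N$. On $\mathcal C$, put $F=\phi'(\theta\sigma)$, which satisfies (5). By (4), Lemma 5.1, and the second moment bound of Lemma 3.1, adding level $\ell$ increases $\sum_{x\in\mathcal C}I_x(\phi(\theta\sigma))$ by at most
$$\Big(\theta\big(\tfrac18-\tfrac15\big)+O(\theta^2N)\Big)\sum_{x\in\mathcal C}I_x(F)+O(w_\ell e^{-K}\tau).$$
The first term is nonpositive by the choice of $\theta$. Summing over cells and levels, at the end we have $\sum_{x<n}I_x(\phi(\theta\sigma(x)))\lesssim Me^{-K}T$. So the final sum exceeds $K/\theta$ at $x_t$ on only $O(Me^{-K}T)$ steps in expectation.

Take $R_1=4K^2/\theta$, and apply a union bound over the $4K$ classes and the at most $M^2$ intervals. □

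The functions $A^\ell$ change quickly. However, we can run the same construction backward in time. When a visit passes from the future to the past, its effects on the two runs cancel.

**Theorem 5.3.** *There are nonnegative measures $m_1,\dots,m_T$ on the path, each of total mass $\delta n$ and chosen with knowledge of the whole walk, such that*
$$\mathbf E\,\mathrm{Move}(m)=O(T/L),\qquad\mathbf E\,\#\{t:m_t(x_t)<1\}=O(T/L^3).$$

*Proof.* **Construction.** Let $\hat A^\ell_t$ be the function obtained by running the construction on $x_T,x_{T-1},\dots,x_{t+1}$. Divide the levels into *groups* $j=0,\dots,q-1$ of $H$ consecutive levels, starting from the bottom. Put $\lambda_\ell=2^{3-j}/H$ for $\ell$ in group $j$, and define
$$\Psi_t(x)=\delta x-\sum_{\ell<M}\lambda_\ell\big(A^\ell_{t+1}(x)+\hat A^\ell_t(x)\big).$$
Then $\Psi_t(0)=0$ and $\Psi_t(n)=\delta n$.

Between times $t$ and $t+1$, the forward run gains the visit $x_{t+1}$ and the backward run loses it. The weights $\lambda_\ell$ are constant along each chain. So the terms $\sum s_\ell g_\ell$ of Lemma 3.3 cancel, and only the error terms remain. Each group has $H/L$ chains, which gives
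$$\mathbf E\sum_{t<T}\sum_x|\partial\Psi_t(x)|\lesssim(n+1)\tau\sum_j\frac HL\cdot\frac{2^{-j}}H\lesssim\frac TL.\tag{10}$$

**Good steps.** Call $x<n$ *central* if, for every $K\le\ell<M$, both $x$ and $x+1$ are at distance at least $w_\ell/2^K$ from all multiples of $w_\ell$. All but an $O(M2^{-K})=O(L^{-3})$ fraction of sites are central. Call step $t$ *good* if $x_t$ is central and the conclusion of Lemma 5.2 holds at that step for both runs. By reversibility, all but $O(T/L^3)$ steps are good in expectation.

Fix a good step, and write $x=x_t$ and $\Psi=\Psi_t$. By (2), replacing $A_t$ by $A_{t+1}$ changes a sum of slopes over levels by at most 16. So an interval $\mathcal I$ of levels inside group $j$ contributes at least
$$\frac{2^{3-j}}H\Big(\frac{|\mathcal I|}4-2R_1-16\Big)\tag{11}$$
to $\Psi(x+1)-\Psi(x)$. For $C_1$ large, this is at least $2^{-j}$ whenever $|\mathcal I|\ge H-K$. In particular, $\Psi(x+1)-\Psi(x)\ge1$.

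We claim further that
$$\Psi(y)\le\Psi(x)\ \text{ for }y<x,\qquad\Psi(y)\ge\Psi(x+1)\ \text{ for }y>x+1.\tag{12}$$
Consider the segment from $y$ to the nearer of $x$ and $x+1$. Let its length lie in $[w_k,2w_k)$, with $k$ in group $j$. We bound the average slope of $\Psi$ on this segment from below.

- Each of $A^\ell$ and $\hat A^\ell$ has average slope at most $B\min\{1,2w_\ell/w_k\}$ in absolute value. So the levels $\ell\le k+K$ contribute at least $-O(KB\,2^{-j}/H)$.
- For $\ell>k+K$, centrality implies that the slope on the segment equals the slope between $x$ and $x+1$, so (11) applies. Those of these levels that lie in group $j$ contribute at least $-O(R_12^{-j}/H)$.
- Those in group $j+1$ contribute at least $2^{-j-1}$. If $j=q-1$, the term $\delta x$ contributes this amount instead. All remaining contributions are nonnegative.

For $C_1$ large the total is positive, which proves (12).

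**Sorting.** Truncate the values of $\Psi_t$ to $[0,\delta n]$ and sort them, obtaining a nondecreasing function $\tilde\Psi_t$. Put $m_t(x)=\tilde\Psi_t(x+1)-\tilde\Psi_t(x)$ for $x<n$, and $m_t(n)=0$. Truncation and sorting do not increase $\ell_1$ distances, and $W(m_t,m_{t+1})=\sum_x|\partial\tilde\Psi_t(x)|$. So (10) gives the movement bound. At a good step, (12) shows that the values at $x_t$ and $x_t+1$ are unchanged, so $m_t(x_t)\ge1$. □

### 5.2 Diversified Benchmarks

An online player cannot exploit the walk in this way. Let $P_t:X\to\mathbb R$ be predictable, let $\bar P_t$ be its average over $X$, and put $G_t(x)=\sum_{y\le x}(P_t(y)-\bar P_t)$. Summation by parts along the path, followed by fairness, gives
$$\langle P_t(x_t)\rangle=\langle\bar P\rangle+\sum_{x<n}(I_x-I_{x+1})(G(x))\ge\langle\bar P\rangle-\sum_{x<n}v(G(x)).\tag{13}$$

**Theorem 5.4.** *Fix $\epsilon\in(0,1)$. For infinitely many $n$, every randomized online algorithm on the $n$-point path, diversified or not, has competitive ratio $\Omega(\log n/(\log\log n)^5)$ against $\epsilon$-diversified benchmarks.*

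*Proof.* We work on the path $\{0,\dots,n\}$ above and condition on the algorithm's coins. Since $\sum_x|\partial G_t(x)|=W(P_t,P_{t+1})$, inequality (13) shows that the algorithm's expected cost is at least $\tau-2n$.

For the benchmark, start from the signed measures
$$f_t(x)=\frac{1-m_t(x)}{n+1-\delta n},$$
which have total mass 1. We maintain a distribution $Q_t\le f_t^+$ as follows, starting from any $Q_0$. Take an optimal transport plan from $(Q_{t-1}-f_t)^+$ to $(Q_{t-1}-f_t)^-$. From each $x$, ship only the excess $(Q_{t-1}(x)-f_t^+(x))^+$, divided proportionally along the plan.

The result is nonnegative and at most $f_t^+$. Its cost is at most the decrease in $W(\cdot,f_t)$. Hence $\mathrm{Move}(Q)\le\mathrm{Move}(f)+O(n)$.

Each $Q_t$ is $(1-\delta)$-diversified, and so is $\epsilon$-diversified once $L$ is large. Moreover, $Q_t(x_t)=0$ whenever $m_t(x_t)\ge1$. By Theorem 5.3, the expected cost of $Q$ is $O(\tau/L+n)$. Letting $T\to\infty$ shows that the ratio is $\Omega(L)$. □

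The path has doubling dimension at most 2. So for fixed $\epsilon<1$, $\gamma$ and $D\ge2$, Theorems 4.2 and 5.4 together show that the optimal worst-case ratio is $\log\Delta$, up to powers of $\log\log\Delta$.

### 5.3 Extra Servers

In the server problem, requests arrive at points of a metric space and each must be served by moving some server to it. The cost is the total distance traveled.

**Theorem 5.5.** *For all sufficiently large $h$ and all $k\ge h$, every randomized online algorithm with $k$ servers on the real line has competitive ratio $\Omega(\log h/(\log\log h)^5)$ against an oblivious adversary with $h$ servers.*

*Proof.* Choose the largest $L$ for which $n=2^M\le h$, and take $T$ so large that $\tau\ge n^2$. The requests come in phases. Each phase requests $x_1,\dots,x_T$ for an independent walk on a fresh copy of the path. This copy begins at distance $\tau$ to the right of all earlier requests and initial server positions.

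**Offline cost.** Choose $\omega$ uniformly from $[0,1)$. For $0\le i<\delta n$, keep a server at the site $x$ with $\tilde\Psi_t(x)\le i+\omega<\tilde\Psi_t(x+1)$. These servers move $\mathrm{Move}(m)$ on average over $\omega$, and one of them is at $x_t$ whenever $m_t(x_t)\ge1$.

Also station a server at every multiple of $1/\delta$. These servers handle each remaining request and return, at cost $O(L)$. In all we use $2\delta n+1\le h$ servers, and bringing them to the new copy costs $O(\delta n\tau)$. By Theorem 5.3, the expected cost of a phase is $O(T/L)$.

**Online cost.** We may assume that the algorithm moves a server only to serve a request at an uncovered point. Condition on its coins and on the earlier phases, and let $\mathrm{ALG}$ be its expected cost in this phase. Let $P_t(x)$ indicate that $x$ is uncovered just before step $t$. We make three observations.

- Every uncovered request costs at least 1, so $\langle P_t(x_t)\rangle\le\mathrm{ALG}$.
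- Every server that enters the copy costs at least $\tau$ and lowers $\sum_t\bar P_t$ by at most $\tau$. So $\langle\bar P\rangle\ge T-\mathrm{ALG}$.
- A move inside the copy changes $G$ in $\ell_1$ norm by the distance moved. Each of the at most $n+1$ arrivals changes it by at most $n$. So $\sum_xv(G(x))\le\mathrm{ALG}+O(n^2)$.

Now (13) gives $3\,\mathrm{ALG}\ge T-O(n^2)=\Omega(T)$. Over many phases the ratio is $\Omega(L)$, and $L=\Omega(\log h/(\log\log h)^5)$. □

## 6 CONCLUSION

We have determined, up to doubly logarithmic factors, the price of keeping up with a diversified rival when rebalancing is costly and the action space has bounded doubling dimension. For fixed $\epsilon<1$ and fixed slack $\gamma$, the price is logarithmic in the diameter, and a path already attains it. Three questions remain open. Our upper bound does not provide an efficient algorithm. We have not optimized its dependence on $\epsilon$. Finally, we do not know whether ratio $(\log n)^{1+o(1)}$ is achievable on every $n$-point metric.

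## REFERENCES

[1] M. Ajtai, J. Komlós, and G. Tusnády. 1984. On optimal matchings. *Combinatorica* 4.

[2] M.-F. Balcan, A. Blum, and S.-T. Chen. 2018. Diversified strategies for mitigating adversarial attacks in multiagent systems. In *AAMAS*.

[3] M. Bienkowski, J. Byrka, C. Coester, and Ł. Jeż. 2020. Unbounded lower bound for $k$-server against weak adversaries. In *STOC*.

[4] A. Blum and C. Burch. 2000. On-line learning and the metrical task system problem. *Machine Learning* 39.

[5] A. Blum, C. Burch, and A. Kalai. 1999. Finely-competitive paging. In *FOCS*.

[6] A. Borodin, N. Linial, and M. Saks. 1992. An optimal on-line algorithm for metrical task system. *J. ACM* 39.

[7] S. Bubeck, C. Coester, and Y. Rabani. 2023. The randomized $k$-server conjecture is false! In *STOC*.

[8] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. 2019. Metrical task systems on trees via mirror descent and unfair gluing. In *SODA*.

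[9] C. Coester, E. Koutsoupias, and P. Lazos. 2017. The infinite server problem. In *ICALP*.

[10] C. Coester and J. R. Lee. 2019. Pure entropic regularization for metrical task systems. In *COLT*.

[11] J. Fakcharoenphol, S. Rao, and K. Talwar. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* 69.

[12] R. Fan and N. Lynch. 2004. Gradient clock synchronization. In *PODC*.

[13] J. R. Lee and A. Naor. 2005. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160.

[14] OpenAI. 2026. Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint, github.com/openai/math.

[15] M. Sion. 1958. On general minimax theorems. *Pacific J. Math.* 8.

[16] D. D. Sleator and R. E. Tarjan. 1985. Amortized efficiency of list update and paging rules. *Commun. ACM* 28.
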